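# The radii of openness and solvability at infinity for smooth mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Pham showed that metric regularity at infinity survives perturbations that vanish at infinity and have Lipschitz modulus below the reciprocal of the regularity modulus. We ask how much further one can go before solutions are lost. We consider single-valued mappings between Banach spaces that are metrically regular at infinity and have a uniformly continuous derivative near their remote solutions. The radius of openness at infinity lies between the lower limit of the essential surjection modulus of the derivative and four times this limit, and both constants are optimal. In separable Hilbert spaces, the radius of solvability at infinity equals the corresponding upper limit.

## 1. Introduction

A theorem of Lyusternik–Graves type gives both the existence of solutions of a perturbed equation and a linear estimate of the distance to them. Radius theorems determine how large the perturbation may be before the estimate fails. They originate with Dontchev, Lewis and Rockafellar [4], and the exact formula for Lipschitz perturbations was extended to Asplund spaces by Gfrerer and Kruger [6].

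Nguyen and Pham [14] moved the reference point to infinity. Their perturbations form the class $\mathscr F$ of mappings $f\colon X\to Y$ such that
$$\lim_{x\to\infty}f(x)=0,\qquad \operatorname{lip}f(\infty):=\limsup_{x,x'\to\infty,\ x\ne x'}\frac{\|f(x)-f(x')\|}{\|x-x'\|}<\infty .$$

**Theorem** ([14, Theorem 3.2]). *Let $F\colon X\rightrightarrows Y$ be a mapping with closed graph between Banach spaces, and let $\bar y$ be a non-proper value of $F$. Then*
$$\inf_{f\in\mathscr F}\{\operatorname{lip}f(\infty)\mid F+f\text{ is not metrically regular at }(\infty,\bar y)\}\ \ge\ \frac1{\operatorname{reg}F(\infty,\bar y)} .$$
*In finite dimensions equality holds, and rank one Lipschitz perturbations suffice.*

At a finite point, a linear perturbation that lowers the rank of a surjective matrix destroys the estimate and the existence of solutions together. Nonzero linear mappings do not belong to $\mathscr F$, so the two can separate at infinity. We study two further thresholds. The *radius of openness* $\operatorname{rad}_o$ is where remote approximate solutions can cease to be close to exact ones. The *radius of solvability* $\operatorname{rad}_s$ is where all remote solutions can be removed.

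### Contributions

Let $F\colon X\to Y$ be continuous and metrically regular at $(\infty,\bar y)$, with uniformly continuous derivative near the remote part of $F^{-1}(\bar y)$. Let $\underline\sigma$ and $\overline\sigma$ be the lower and upper limits of the essential surjection modulus of $F'(x)$ as $x\to\infty$ in $F^{-1}(\bar y)$. Precise definitions appear below. We prove the following.

(i) In all Banach spaces,
$$\frac1{\operatorname{reg}F(\infty,\bar y)}\ \le\ \underline\sigma\ \le\ \operatorname{rad}_oF(\infty,\bar y)\ \le\ 4\,\underline\sigma .$$

(ii) Both constants are optimal. In Hilbert spaces the radius is $\underline\sigma$. For a linear operator between two renormings of $\ell_2$, it is $4\underline\sigma$.

(iii) One always has $\operatorname{rad}_sF(\infty,\bar y)\ge\overline\sigma$, with equality in separable Hilbert spaces. For linear $F$ between arbitrary Banach spaces, $\operatorname{rad}_sF(\infty,\bar y)\le4\overline\sigma$, and $4$ is again optimal.

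The lower bounds use a finite-dimensional reduction of a classical kind. They are related to Darbo's theorem [3] and to Gel'man's work [5] on condensing perturbations of surjective operators. The upper bounds build on the fixed-point-free mappings of Kakutani [8] and of Lin and Sternfeld [10], whose chain of triangles we use. Those works do not provide the optimal constant relating two different norms, which is our main concern.

Two ingredients give this constant. The first is a fixed-point-free mapping with Lipschitz constant $4+\varepsilon$ that can be transferred to any pair of Banach spaces. The second is a fixed point theorem for a particular pair of norms and all Lipschitz constants below $4$.

Section 2 fixes notation and states the known results that we use. Section 3 proves (i) and (ii), Section 4 proves (iii), and Section 5 records what remains open.

## 2. Preliminaries

### 2.1. Notation and definitions

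All spaces are real, and $X,Y$ are Banach spaces. We write $x\to\infty$ for $\|x\|\to\infty$, and $t^+=\max\{t,0\}$. The unit vectors of a sequence space are $e_1,e_2,\dots$, and $\inf\emptyset=\infty$. The local Lipschitz modulus of $u$ at $x$ is $\operatorname{lip}u(x)$; it is upper semicontinuous in $x$. A *continuum* is a nonempty compact connected metric space.

A point $\bar y$ is a *non-proper value* of $F\colon X\to Y$, written $\bar y\in J(F)$, if $F(x_k)\to\bar y$ for some $x_k\to\infty$. Following [14], $F$ is then *metrically regular at $(\infty,\bar y)$* if there are $\kappa,\gamma,R>0$ such that
$$\operatorname{dist}(x,F^{-1}(y))\le\kappa\|y-F(x)\|$$
whenever $\|x\|>R$, $\|y-\bar y\|<\gamma$ and $\|y-F(x)\|<\gamma$. The infimum of such $\kappa$ is $\operatorname{reg}F(\infty,\bar y)$. Taking $x=x_k$ and $y=\bar y$ shows that $F^{-1}(\bar y)$ is unbounded.

Our standing hypothesis is the following.

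**(H)** *The mapping $F\colon X\to Y$ is continuous, $\bar y\in J(F)$, and $F$ is metrically regular at $(\infty,\bar y)$. For some $R,r>0$, it has a uniformly continuous Fréchet derivative on*
$$\Omega_0=\{x\mid \|x\|>R,\ \operatorname{dist}(x,F^{-1}(\bar y))<r\}.$$

Every bounded linear surjection with nonzero kernel satisfies (H).

### 2.2. The essential surjection modulus

For $A\in\mathcal L(X,Y)$ put
$$\sigma(A)=\inf_{\|y^*\|=1}\|A^*y^*\|,\qquad \sigma_e(A)=\sup_{N}\ \inf_{y^*\in N^\perp,\ \|y^*\|=1}\|A^*y^*\|,$$
where $N$ ranges over the finite-dimensional subspaces of $Y$. The inner infimum is $\sigma(QA)$, where $Q\colon Y\to Y/N$ is the quotient map. The quantity $\sigma_e$ comes from semi-Fredholm theory; see Zemánek [15].

If $\sigma(A)>0$, then $A$ is onto and $\operatorname{dist}(0,A^{-1}(y))\le\|y\|/\sigma(A)$. If $\dim Y<\infty$, then $\sigma_e(A)=\infty$. Otherwise $\sigma_e$ is a finite $1$-Lipschitz function of $A$.

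Under (H) define
$$\underline\sigma=\liminf_{x\to\infty,\ F(x)=\bar y}\sigma_e(F'(x)),\qquad \overline\sigma=\limsup_{x\to\infty,\ F(x)=\bar y}\sigma_e(F'(x)).$$
For $\kappa>\operatorname{reg}F(\infty,\bar y)$ and all $x\in F^{-1}(\bar y)$ of large norm,
$$\sigma_e(F'(x))\ge\sigma(F'(x))\ge1/\kappa. \tag{1}$$
Indeed, for a unit vector $v$ and small $t>0$ there is $x_t$ with $F(x_t)=\bar y+tv$ and $\|x_t-x\|\le\kappa t$. Then $F'(x)(x_t-x)=tv+o(t)$, which gives $\langle y^*,v\rangle\le\kappa\|F'(x)^*y^*\|$ for every $y^*$.

### 2.3. Selections, extensions and continua

We use four known results.

**(T1)** (Bartle–Graves theorem; see [11, Proposition 7.2].) For $\theta>1$, a bounded linear surjection $A$ between Banach spaces has a continuous right inverse $s$ with $\|s(y)\|\le\theta\operatorname{dist}(0,A^{-1}(y))$.

**(T2)** (Hyperconvex spaces [1, 12].) A Lipschitz mapping from a subset of a metric space into a hyperconvex space extends to the whole space with the same constant. The plane $\ell_1^2\cong\ell_\infty^2$ is hyperconvex. So are closed balls and nonexpansive retracts of hyperconvex spaces. Gluing two hyperconvex spaces along a closed subset gives a hyperconvex space if, in each space, this subset contains all points metrically between any two of its points.

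**(T3)** (Browder [2].) Let $B$ be a closed ball in a finite-dimensional space and let $\Phi\colon[0,n]\times B\to B$ be continuous. Then $\{(s,x)\mid\Phi(s,x)=x\}$ contains a continuum meeting both $\{s=0\}$ and $\{s=n\}$.

**(T4)** (Boundary bumping [13, Chapter V].) If $O$ is a proper open subset of a continuum $K$, then the closure of each component of $O$ meets $K\setminus O$.

## 3. Openness at infinity

Dropping the linear rate from metric regularity at infinity leaves the following property.

**Definition 3.1.** A mapping $H\colon X\to Y$ with $\bar y\in J(H)$ is *open at $(\infty,\bar y)$* if $\operatorname{dist}(x_k,H^{-1}(y_k))\to0$ whenever $x_k\to\infty$, $H(x_k)\to\bar y$ and $y_k\to\bar y$. We set
$$\operatorname{rad}_oF(\infty,\bar y)=\inf_{f\in\mathscr F}\{\operatorname{lip}f(\infty)\mid F+f\text{ is not open at }(\infty,\bar y)\}.$$

**Theorem 3.2** (radius theorem for openness at infinity). *Under* (H),
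$$\frac1{\operatorname{reg}F(\infty,\bar y)}\le\underline\sigma\le\operatorname{rad}_oF(\infty,\bar y)\le4\underline\sigma .$$
*If $X$ and $Y$ are Hilbert spaces, then $\operatorname{rad}_oF(\infty,\bar y)=\underline\sigma$. On the other hand, there is a bounded linear surjection $A$ with one-dimensional kernel, between spaces isomorphic to $\ell_2$, such that*
$$\operatorname{reg}A(\infty,0)=\sigma_e(A)=1,\qquad \operatorname{rad}_oA(\infty,0)=4 .$$

We divide the proof into five propositions. The first gives the lower bound, the next three give the upper bound, and the last gives optimality.

**Proposition 3.3** (existence beyond the radius of metric regularity). *Assume* (H). *Let $f\in\mathscr F$ and $\operatorname{lip}f(\infty)<\mu<\infty$. Suppose that $z_k\to\infty$, $F(z_k)=\bar y$, $\sigma_e(F'(z_k))>\mu$ and $y_k\to\bar y$. Then*
$$\operatorname{dist}(z_k,(F+f)^{-1}(y_k))\to0.$$

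*Proof.* Fix $\kappa>\operatorname{reg}F(\infty,\bar y)$ and $\lambda\in(\operatorname{lip}f(\infty),\mu)$. Put $K=3/(\mu-\lambda)+2\kappa$.

*Step 1.* Suppose that $\sigma(A)\ge1/\kappa$ and $\sigma_e(A)>\mu$, and that $h\colon X\to Y$ is $\lambda$-Lipschitz with $\sup\|h\|\le\delta$. We show that $Ax+h(x)=0$ has a solution with $\|x\|\le K\delta$.

Choose a finite-dimensional $N$ whose quotient map satisfies $\sigma(QA)>\mu$. The formula $|y|=\operatorname{dist}(0,A^{-1}(y))$ defines a norm on $Y$ with $|y|\le\kappa\|y\|$. By (T1), there are continuous right inverses $s$ of $A$ and $T$ of $QA$ with $\|s(y)\|\le2|y|$ and $\|T(z)\|\le\|z\|/\mu$.

For $w\in N$ set
$$x_0=s(w),\qquad x_{j+1}=x_j-T\big(Q(Ax_j+h(x_j))\big).$$
Then $\|x_1-x_0\|\le\delta/\mu$ and $Q(Ax_{j+1}+h(x_{j+1}))=Q(h(x_{j+1})-h(x_j))$. Hence $\|x_{j+1}-x_j\|\le(\delta/\mu)(\lambda/\mu)^j$. The limit $x(w)$ is continuous in $w$, and
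$$\|x(w)-s(w)\|\le\frac{\delta}{\mu-\lambda},\qquad Ax(w)+h(x(w))\in N.$$
The mapping
$$w\mapsto w-Ax(w)-h(x(w))=A(s(w)-x(w))-h(x(w))$$
therefore sends $N$ into $\{w\in N\mid |w|\le\delta/(\mu-\lambda)+\kappa\delta\}$. It has a fixed point $w$ by Brouwer's theorem, and $x(w)$ is the required solution.

*Step 2.* Choose $\eta>0$ with $\operatorname{lip}f(\infty)+5\eta<\lambda$ and $3K\eta\le1$. Put
$$g_k(u)=(F+f)(z_k+u)-y_k-F'(z_k)u .$$
Fix any sufficiently small $\rho>0$. By (H), for all large $k$ the mapping $g_k$ is $(\operatorname{lip}f(\infty)+2\eta)$-Lipschitz and bounded by $3\eta\rho$ on $\{\|u\|\le2\rho\}$. Consequently
$$h_k(u)=\min\{1,(2-\|u\|/\rho)^+\}\,g_k(u)$$
is $\lambda$-Lipschitz on $X$ and bounded by $3\eta\rho$. By (1) and Step 1, the equation $F'(z_k)u+h_k(u)=0$ has a solution with $\|u\|\le\rho$. For this solution, $(F+f)(z_k+u)=y_k$. ∎

For $c\in[-1,1]$ define an operator $M_c\colon\ell_1\to\ell_\infty$ of norm one by
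$$(M_ca)_j=a_j+c\sum_{i>j}a_i .$$
The next statement is a quantitative variant of Johnson's factorization [7] of $M_0$ through non-compact operators. Allowing $c\ne0$ avoids a loss in the constant when $Y$ is not reflexive.

**Proposition 3.4.** *If $\sigma_e(A)<\lambda$, then there are $c\in[-1,1]$, $U\in\mathcal L(\ell_1,Y)$ and $V\in\mathcal L(Y,\ell_\infty)$ such that*
$$VU=M_c,\qquad\|U\|\le1,\qquad\|V\|\le2,\qquad\|VA\|<\lambda .$$

*Proof.* Take $\lambda'\in(\sigma_e(A),\lambda)$. Take $\varepsilon\in(0,1)$ so small that $\beta=(1+\varepsilon)/(1-\varepsilon)$ satisfies $\beta\le2$ and $\beta\lambda'<\lambda$. Choose inductively unit functionals $\varphi_k$ and vectors $y_k$ with
$$\varphi_k(y_i)=0\ \ (i<k),\qquad \|A^*\varphi_k\|<\lambda',\qquad\varphi_k(y_k)=1,\qquad\|y_k\|\le1+\varepsilon/k .$$
After passing to a subsequence, the iterated limit $c=\lim_j\lim_i\varphi_j(y_i)\in[-1,1]$ exists.

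The matrix of $M_c$ is upper triangular with unit diagonal, so there are finitely supported $w_j$ with $M_cw_j=e_j$. After passing to a further subsequence,
$$|\varphi_j(y_i)-c|\,\|w_j\|_1\le\varepsilon2^{-j}\qquad(i>j).$$
Define $U_0e_i=y_i$, $V_0y=(\varphi_j(y))_j$ and $Be_i=\sum_{j<i}(\varphi_j(y_i)-c)w_j$. Then $B$ has norm at most $\varepsilon$ on $\ell_1$, and $V_0U_0=M_c(I+B)$. Take $U=\beta^{-1}U_0(I+B)^{-1}$ and $V=\beta V_0$. ∎

**Proposition 3.5** (a fixed-point-free model). *For every $c\in[-1,1]$ and $L>4$, there is a bounded $L$-Lipschitz mapping $G\colon\ell_\infty\to\ell_1$ such that $G(M_ca)\ne a$ for all $a\in\ell_1$.*

*Proof.* For small $\varepsilon>0$ let
$$C=\bigcup_{k\ge1}(\mathbb R_+e_k+\mathbb R_+e_{k+1}),\qquad C_\varepsilon=\{p\in C\mid\|p\|_1\le1+2\varepsilon\},$$
both with the $\ell_1$ metric. For $p\in C$ write $\hat p=p-p_1e_1$.

*Step 1: reduction to $C_\varepsilon$.* The set $C\cap\mathbb R^n$ is obtained by successively gluing quadrants of $\ell_1^2$ along coordinate rays. By (T2), it is hyperconvex, and so is its ball $C_\varepsilon\cap\mathbb R^n$.

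It follows that Lipschitz mappings into $C_\varepsilon$ extend with the same constant. Indeed, keep the first $n$ coordinates, extend, and take the coordinatewise limit along a free ultrafilter. The set $C_\varepsilon$ is closed under such limits, and the $\ell_1$ norm is lower semicontinuous under them.

It therefore suffices to find $\psi\colon C_\varepsilon\to C_\varepsilon$ without fixed points such that
$$\|\psi(p)-\psi(p')\|_1\le L\|M_c(p-p')\|_\infty. \tag{2}$$
An extension $G\colon\ell_\infty\to C_\varepsilon$ of $M_cp\mapsto\psi(p)$ then has the required properties.

*Step 2: comparison of the two metrics.* Let $\theta\equiv1$ if $c\le0$, and let $\theta(m)=\min\{1,(2+3m)/5\}$ if $c>0$. Define $\varrho\colon C_\varepsilon\to C_\varepsilon$ by
$$\varrho(p)=p_1e_1+\theta(\|p\|_1)\hat p .$$
For $p,p'\in C_\varepsilon$ put $d=p-p'$ and $D=\|M_cd\|_\infty$. We claim that
$$\|\varrho(p)-\varrho(p')\|_1\le4(1+2\varepsilon)D. \tag{3}$$

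The positive and negative parts $d^+,d^-$ belong to $C$ and have disjoint supports. Exchanging $p$ and $p'$ if necessary, assume that the support of $d^+$ comes first. Put $\alpha=\|d^+\|_1$, $\beta=\|d^-\|_1$ and $\nu=2-c$.

If $d^-$ has one nonzero entry, then $\beta\le D$. If it has two, $a$ followed by $b$, then $b\le D$ and $a+cb\le D$. The entries of $d^+$ satisfy the same inequalities with $D+c\beta$ in place of $D$. Since $a+b=(a+cb)+(1-c)b$, we obtain
$$\beta\le\nu D,\qquad\text{and}\qquad \alpha\le\nu(D+c\beta)\ \text{ if }\alpha>0. \tag{4}$$

Suppose that $c\le0$. Then (4) gives $\alpha+\beta\le\max\{\nu,\nu(2+c\nu)\}D$. Here $\nu\le3$ and $\nu(2+c\nu)\le(2-c)(2+c)\le4$, so (3) holds.

Suppose that $c>0$, and put $u=c\nu\in(0,1]$. For $m'\le m$ we have $m'(\theta(m)-\theta(m'))\le\frac35(m-m')$. Hence
$$\|\varrho(p)-\varrho(p')\|_1\le\alpha+\beta+\tfrac35|\alpha-\beta| .$$
This proves (3) in three cases:

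- If $\alpha\le\beta$, the right side is at most $2\beta\le4D$.
- If $\alpha>\beta$ and $d^+$ has one nonzero entry, it is at most $2\alpha\le2(1+u)D\le4D$.
- If $\alpha>\beta$ and $d^-$ has at most one nonzero entry, then $\beta\le D$ and $\alpha\le\nu(1+c)D\le\frac94D$. The right side is $\frac85\alpha+\frac25\beta\le4D$.

In the remaining case, $\alpha>\beta$ and both parts have two nonzero entries. Then $p=d^+$, $p'=d^-$ and $p'_1=0$. Since $\alpha\le1+2\varepsilon$,
$$\|\varrho(p)-\varrho(p')\|_1\le\alpha+\beta\theta(\beta)\le(1+2\varepsilon)\Big(\alpha+\frac25\beta+\frac{3\beta^2}{5\alpha}\Big).$$
The last bracket increases in both variables on $\{\alpha\ge\beta\}$. By (4), it is at most its value at $\alpha=\nu(1+u)D$, $\beta=\nu D$, which is
$$\Big(4-2c+c\,\nu^2\,\frac{u+2/5}{1+u}\Big)D.$$
Now $\nu^2\le4-2u$, and $(4-2u)(u+\frac25)\le2(1+u)$ because $5u^2-3u+1>0$. The value is thus at most $4D$, and (3) is proved.

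*Step 3: removal of fixed points.* Write a nonzero $p\in C$ as $r(\cos\phi\,e_k+\sin\phi\,e_{k+1})$ with $r>0$ and $0\le\phi\le\pi/2$. Call $\vartheta(p)=(k-1)\pi/2+\phi$ its angle, and set $\vartheta(0)=0$. Let $R_t\colon C\to C$ keep $r$ and replace $\vartheta$ by $(\vartheta+t)^+$.

Any $p,p'\in C$ are joined, through their coordinatewise minimum, by two segments in $C$ of total length $\|p-p'\|_1$. Along these segments $R_t$ is piecewise either a plane rotation, of $\ell_1$ norm $|\cos t|+|\sin t|$, or the mapping $p\mapsto\|p\|_2e_1$. So $R_t$ is $(1+|t|)$-Lipschitz. Also, $\|R_tp-R_{t'}p\|_1\le2|t-t'|\,\|p\|_1$.

Let $m_0=e^{-1/\varepsilon}$ and $\zeta(m)=\min\{1,(1+\varepsilon\log m)^+\}$, so that $\zeta=0$ on $[0,m_0]$. For $p\in C_\varepsilon$ and $m=\|p\|_1$, define
$$Z(p)=\big(p_1+\varepsilon(m_0-m)^+\big)e_1+\zeta(m)\hat p,$$
$$T(p)=R_{\varepsilon^3(m-1)}\Big(\big(1+\varepsilon(1+\varepsilon-m)\big)Z(p)\Big).$$
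We have $Z(p)\in C$ and $\|Z(p)\|_1\le\max\{m,m_0\}$. For small $\varepsilon$ it follows that
$$\|T(p)\|_1\le(1+\varepsilon^3)(1-\varepsilon^2)(1+2\varepsilon),$$
so $T$ maps $C_\varepsilon$ into itself.

Since $m'(\zeta(m)-\zeta(m'))\le\varepsilon(m-m')$ for $m'\le m$, the mapping $Z$ is $(1+2\varepsilon)$-Lipschitz. Hence $T$ is $(1+O(\varepsilon))$-Lipschitz. By (3), $\psi=T\circ\varrho$ satisfies (2) for small $\varepsilon$.

Finally, $\psi(p)\ne p$ for every $p\in C_\varepsilon$:

- If $m>1$, then $\varrho(p)=Z(p)=p$, and $\psi$ increases the angle.
- If $m=1$, then $\psi(p)=(1+\varepsilon^2)p$.
- If $m<1$ and $\vartheta(p)>0$, then $\psi$ decreases the angle. Indeed, neither $\varrho$ nor $Z$ increases it, and the rotation parameter is negative.
- If $m<1$ and $p=me_1$, then the first coordinate of $\psi(p)$ exceeds $m$. ∎

We next turn such a model into a perturbation in $\mathscr F$. The operators are allowed to depend on $x$ because Section 4 requires this.

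**Proposition 3.6** (removal of solutions). *Let $E,E'$ be Banach spaces, let $M\in\mathcal L(E,E')$, and let $G\colon E'\to E$ be bounded and $L$-Lipschitz, with $G(Ma)\ne a$ for all $a$. Let $F$ be of class $C^1$ on an open set $\Omega\subset X$. Suppose that $U\colon\Omega\to\mathcal L(E,Y)$ and $V\colon\Omega\to\mathcal L(Y,E')$ are locally Lipschitz and satisfy*
$$V(x)U(x)=M,\qquad\|U(x)\|\le1,\qquad\|V(x)F'(x)\|<\lambda\qquad(x\in\Omega).$$
*Then for every $\Lambda>L\lambda$ there is a $\Lambda$-Lipschitz mapping $f\colon X\to Y$ such that $\|f(x)\|\le1/(1+\|x\|)$ on $X$, $f=0$ outside $\Omega$, and $F(x)+f(x)\ne\bar y$ on $\Omega$.*

*Proof.* We may assume that $\bar y=0$. Multiply $G$ by a slowly varying cutoff with values in $[0,1]$ and bounded support, equal to $1$ on the ball of radius $\|M\|\sup\|G\|$. This creates no solution of $G(Ma)=a$ and increases $L$ arbitrarily little. So we may assume that $G$ has bounded support.

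Then $\hat G(b,t)=tG(b/t)$, for $t>0$, is $L$-Lipschitz in $b$. For some $K$, it is also $K$-Lipschitz in $t$ and satisfies $\|\hat G(b,t)\|\le Kt$.

Put $u(x)=V(x)F(x)$. If $x\in\Omega$ and $F(x)=0$, then $\operatorname{lip}u(x)\le\|V(x)F'(x)\|<\lambda$. Thus the open set
$$\Omega'=\{x\in\Omega\mid\operatorname{lip}u(x)<\lambda\}$$
contains all zeros of $F$ in $\Omega$.

Let $\omega(x)=1/(1+\|x\|+\operatorname{lip}U(x))$ on $\Omega'$, and let $\omega=0$ elsewhere. For $\eta>0$ set
$$\tau(x)=\eta\inf_{x'\in X}\big(\omega(x')+\|x-x'\|\big).$$
This function is $\eta$-Lipschitz, is at most $\eta\omega$, and is positive exactly on $\Omega'$. Define
$$f(x)=-U(x)\hat G(u(x),\tau(x))\quad(x\in\Omega'),\qquad f(x)=0\quad(x\notin\Omega').$$
Then $\|f\|\le K\tau$ on $X$, and $\operatorname{lip}f(x)\le L\lambda+2K\eta$ on $\Omega'$. The second bound controls $f$ on segments contained in $\Omega'$. If a segment $[x,x']$ leaves $\Omega'$, then $\tau$ vanishes at one of its points, so $\|f(x)\|+\|f(x')\|\le K\eta\|x-x'\|$. For small $\eta$, both required bounds on $f$ follow.

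On $\Omega\setminus\Omega'$ we have $F+f=F\ne0$. Suppose that $F(x)+f(x)=0$ with $x\in\Omega'$, and let $a=G(u(x)/\tau(x))$. Then $F(x)=\tau(x)U(x)a$. Applying $V(x)$ gives $u(x)=\tau(x)Ma$, so $a=G(Ma)$, a contradiction. ∎

For optimality we use two equivalent norms on $\ell_2$:
$$\|x\|_Y=\max\Big\{\|x\|_2,\ \sup_{\#I=4}\sum_{j\in I}|x_j|\Big\},\qquad \|x\|_Z=\max\Big\{\|x\|_\infty,\ \tfrac14\|x\|_Y\Big\}.$$
Distinct unit vectors are at distance $2$ in the first norm and $1$ in the second. A direct comparison of Kuratowski measures of noncompactness therefore cannot reach $\lambda>2$ in the next statement. Its proof uses connectedness instead. The splitting in Step 2 was suggested by the lower bound for reversible pebble games in [9].

**Proposition 3.7** (a fixed point theorem). *Let $g\colon\ell_2\to\ell_2$ have bounded range. If $\lambda<4$ and*
$$\|g(x)-g(x')\|_Y\le\lambda\|x-x'\|_Z\qquad(x,x'\in\ell_2),$$
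*then $g$ has a fixed point.*

*Proof.* Suppose that it has none. For $s\ge0$ let $(\Pi_sx)_j=\min\{1,(s-j+1)^+\}x_j$, and put
$$S=\{(s,x)\in[0,\infty)\times\ell_2\mid x=\Pi_sg(x)\}.$$
On $S$, the norm $\|x\|_2$ is bounded by some $R$, and $x_j\ne0$ implies $s>j-1$. Let $\Sigma$ be the union of all continua in $S$ that contain $(0,0)$. By (T3), $s$ is unbounded on $\Sigma$.

*Step 1: escaping coordinates cannot tie.* Let $(s_i,x^i)\in S$ with $s_i\to\infty$ and $x^i\rightharpoonup z$. We claim that the two largest moduli of the coordinates of $x^i-z$ cannot tend to a common limit $t\ge0$.

Suppose that they do. The vectors $g(x^i)$ and $x^i$ agree in their first $\lfloor s_i\rfloor$ coordinates, so $g(x^i)\rightharpoonup z$. After passing to a subsequence, there are disjointly supported $v^i$ with $g(x^i)-z-v^i\to0$. Put $w^i=\Pi_{s_i}v^i$. Then $x^i-z-w^i\to0$, and
$$\|w^i-w^{i+1}\|_Y\le\|v^i-v^{i+1}\|_Y\le\lambda\|w^i-w^{i+1}\|_Z+o(1).$$
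Let $\ell=\limsup_i\|w^i-w^{i+1}\|_Y$. The four largest moduli of the coordinates of $w^i-w^{i+1}$ tend to $t$, so $\ell\ge4t$. Therefore $\ell\le\lambda\max\{t,\ell/4\}=\lambda\ell/4$, and $\ell=0$. Thus $x^i\to z$ in norm and $g(z)=z$, a contradiction.

Put $m_n(x)=\max_{j>n}|x_j|$. Say that an index $j>n$ *leads after $n$* at $(s,x)$ if $|x_j|=m_n(x)$. For integers $0\le n<N$, let $W(n,N)$ be the closed set of points of $S$ at which some index in $(n,N]$ leads after $n$. The claim has two consequences.

**(A)** *For each $n$ there is $n^*>n$ such that, at any point of $S$ with $s\ge n^*$, at most one index greater than $n^*$ leads after $n$.*

Otherwise there are points with $s_i\to\infty$ and two leading indices that both tend to infinity. We may assume that $x^i\rightharpoonup z$ and $m_n(x^i)\to t$. The two largest moduli of the coordinates of $x^i-z$ then tend to $t$, contrary to the claim.

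**(B)** *There are no integers $N_0<N_1<\cdots$ and points $(s_r,x^r)\in\bigcap_{i<r}W(N_i,N_{i+1})$ with $s_r\to\infty$.*

Indeed, for $1\le i\le r$, the vector $x^r$ would have $i$ coordinates of modulus at least $m_{N_i}(x^r)$. Hence $m_{N_i}(x^r)\le R/\sqrt i$. A weakly convergent subsequence would then converge in $\|\cdot\|_\infty$, contrary to the claim with $t=0$.

*Step 2: links.* For $n<N$, an *$(n,N)$-link* is a continuum $K\subset S\cap\{s\ge N\}$ for which there is an index $k>N$ with these properties:

- $k$ leads after $N$ at every point of $K$;
- $k$ leads after $n$ at some point of $K$, called a *start*;
- an index other than $k$ leads after $N$ at some point of $K$, called an *end*.

**(C)** *Let $K\subset S$ be a continuum and let $n<N<k$. Suppose that $k$ leads after $n$ at a point $p\in K$ with $s\ge N$, and that another index leads after $N$ somewhere on $K$. Then $K$ contains an $(n,N)$-link with index $k$.*

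To see this, let $O$ be the proper open subset of $K$ on which $k$ is the only index leading after $N$. If $p\notin O$, take $\{p\}$. Otherwise take the closure of the component of $O$ containing $p$. It has an end by (T4). It lies in $\{s\ge N\}$ because $x_k\ne0$ on $O$.

**(D)** *Let $n<N'<N$ and $N\ge n^*$. Every $(n,N)$-link $K$ contains either an $(n,N')$-link lying in $W(N',N)$, or an $(N',N)$-link lying in $W(n,N')$.*

Let $k$ be the index of $K$. Suppose first that some $k'\in(N',N]$ leads after $n$ at a point of $K$. At a start of $K$, the different index $k$ leads after $N'$. So (C) gives an $(n,N')$-link with index $k'$, and this link lies in $W(N',N)$.

Suppose now that there is no such $k'$. Let $O$ be the open subset of $K$ on which $k$ does not lead after $n$. It contains no start, and by (A) it contains every end. On $O$ we have $m_n>|x_k|=m_N$, so every index leading after $n$ lies in $(n,N]$, and hence in $(n,N']$.

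The closure of a component of $O$ containing an end thus lies in $W(n,N')$. By (T4), it contains a point where $k$ leads after $n$, and hence after $N'$. It is an $(N',N)$-link, which proves (D).

*Step 3: the contradiction.* Call $E\subset S$ *$n$-rich* if it contains an $(n,N)$-link for every $N>n$.

First, $S$ is $n$-rich for some $n$. If every $n$ admitted $N>n$ with $\Sigma\cap\{s\ge N\}\subset W(n,N)$, iterating the choice of $N$ would contradict (B). So for some $n$ and every $N>n$, an index $k>N$ leads after $n$ at a point of $\Sigma$ with $s\ge N$. A continuum joins that point to $(0,0)$, where every index greater than $N$ leads after $N$. Now apply (C).

Second, if $E$ is $n$-rich, then $E\cap W(n,N')$ is $N'$-rich for some $N'>n$. Otherwise we can choose $n^*=N_0<N_1<\cdots$ so that $E\cap W(n,N_i)$ contains no $(N_i,N_{i+1})$-link. Take an $(n,N_r)$-link in $E$ and apply (D) successively with $N'=N_{r-1},\dots,N_0$. The first alternative must hold every time. We obtain a point of $\bigcap_{i<r}W(N_i,N_{i+1})$ with $s\ge N_r$. Since $r$ is arbitrary, this contradicts (B).

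Starting from $S$ and using the second assertion repeatedly, we find $N_0<N_1<\cdots$ such that $\bigcap_{i<r}W(N_i,N_{i+1})$ is $N_r$-rich for every $r$. This set contains points with $s\ge N_r$, which again contradicts (B). ∎

*Proof of Theorem 3.2.* The first inequality follows from (1).

*Lower bound.* Let $f\in\mathscr F$ and $\operatorname{lip}f(\infty)<\mu<\underline\sigma$. Suppose that $x_k\to\infty$, $(F+f)(x_k)\to\bar y$ and $y_k\to\bar y$. Then $F(x_k)\to\bar y$, so metric regularity gives $z_k\in F^{-1}(\bar y)$ with $\|z_k-x_k\|\to0$. Proposition 3.3 yields $\operatorname{dist}(x_k,(F+f)^{-1}(y_k))\to0$.

*Upper bound.* We may assume that $\underline\sigma<\infty$. Let $\underline\sigma<\lambda'<\lambda$ and $\Lambda>4\lambda$. Choose $z_k\to\infty$ in $F^{-1}(\bar y)$, at mutual distances greater than $2$, with $\sigma_e(F'(z_k))<\lambda'$. Apply Proposition 3.4 to $F'(z_k)$ and $\lambda'$, obtaining $c_k,U_k,V_k$.

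Since $\|V_k\|\le2$, hypothesis (H) gives $\rho\in(0,1)$ such that $\|V_kF'(x)\|<\lambda$ on the open ball $B_k$ of radius $\rho$ about $z_k$, for all large $k$. Discard the other indices. Propositions 3.5 and 3.6, with $\Omega=B_k$, give $\Lambda$-Lipschitz mappings $f_k$. The balls are disjoint, so $f=\sum_kf_k$ is $\Lambda$-Lipschitz and belongs to $\mathscr F$. Moreover,
$$(F+f)(z_k)\to\bar y,\qquad\operatorname{dist}(z_k,(F+f)^{-1}(\bar y))\ge\rho .$$
Hence $\operatorname{rad}_oF(\infty,\bar y)\le4\underline\sigma$.

*Hilbert spaces.* If $\sigma_e(A)<\mu$, then the spectral subspace of $AA^*$ for $[0,\mu^2]$ is infinite-dimensional. Otherwise it could serve as $N$ in the definition of $\sigma_e(A)$. Thus
$$\sigma_e(A)<\mu\ \Longrightarrow\ \|A^*y\|\le\mu\|y\|\text{ on an infinite-dimensional closed subspace of }Y. \tag{5}$$
In place of Proposition 3.4, take an isometry $U$ of $\ell_2$ into this subspace, $V=U^*$ and $M=I$. In place of Proposition 3.5, take Kakutani's mapping
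$$G(b)=\big(\varepsilon(1-\|b'\|_2),\,b'_1,\,b'_2,\dots\big),\qquad 0<\varepsilon<1, \tag{6}$$
where $b'$ is the projection of $b$ onto the closed unit ball. This mapping takes values in that ball, is $\sqrt{1+\varepsilon^2}$-Lipschitz, and has no fixed point. The preceding argument now gives $\operatorname{rad}_oF(\infty,\bar y)\le\underline\sigma$.

*Optimality of $4$.* Let $Y=(\ell_2,\|\cdot\|_Y)$. Let $X=\mathbb R\times\ell_2$ with the norm $\max\{|t|,\|x\|_Z\}$, and let $A(t,x)=x$. Since $\|x\|_Z\le\|x\|_Y$, we have $\sigma(A)\ge1$.

The coordinate functionals satisfy $\|e_k^*\|=\|A^*e_k^*\|=1$. For every finite-dimensional $N$, we have $\operatorname{dist}(e_k^*,N^\perp)=\|e_k^*|_N\|\to0$. Hence $\sigma_e(A)=\sigma(A)=1$ and $\operatorname{reg}A(\infty,0)=1$.

Let $f\in\mathscr F$ with $\operatorname{lip}f(\infty)<4$. Suppose that $(t_k,x_k)\to\infty$, $(A+f)(t_k,x_k)\to0$ and $y_k\to0$. Then $x_k\to0$ and $|t_k|\to\infty$. For large $k$, Proposition 3.7 gives a fixed point $x_k'$ of $x\mapsto y_k-f(t_k,x)$. We have $x_k'\to0$ and $(A+f)(t_k,x'_k)=y_k$. So $A+f$ is open at $(\infty,0)$. Together with the upper bound, this gives $\operatorname{rad}_oA(\infty,0)=4$. ∎

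## 4. Solvability at infinity

Openness fails once solutions are removed near one sequence tending to infinity. We now ask what it costs to remove all remote solutions.

**Definition 4.1.** A mapping $H\colon X\to Y$ is *solvable at $(\infty,\bar y)$* if $H^{-1}(\bar y)$ is unbounded. We set
$$\operatorname{rad}_sF(\infty,\bar y)=\inf_{f\in\mathscr F}\{\operatorname{lip}f(\infty)\mid F+f\text{ is not solvable at }(\infty,\bar y)\}.$$

For a non-proper value, metric regularity at infinity implies openness, which implies solvability. In particular, $\operatorname{rad}_o\le\operatorname{rad}_s$. We do not consider strong metric regularity at infinity as defined in [14, Definition 4.1]. That definition requires both metric regularity and at most one remote solution, so no mapping satisfies it.

**Theorem 4.2** (radius theorem for solvability at infinity). *Under* (H), *one has $\operatorname{rad}_sF(\infty,\bar y)\ge\overline\sigma$. Moreover:*

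(a) *If $X$ and $Y$ are separable Hilbert spaces, then $\operatorname{rad}_sF(\infty,\bar y)=\overline\sigma$.*

(b) *If $F$ is linear, then $\operatorname{rad}_sF(\infty,\bar y)\le4\sigma_e(F)$, and the constant $4$ is optimal.*

For (a), the subspaces in (5) must be chosen coherently along the whole solution set.

**Proposition 4.3.** *Let $X,Y$ be separable Hilbert spaces and let $F$ be of class $C^1$ on an open set $\Omega\subset X$. Suppose that $\sigma_e(F'(x))<\mu<\lambda$ on $\Omega$. Then there is a locally Lipschitz mapping $U\colon\Omega\to\mathcal L(\ell_2,Y)$ whose values are isometries satisfying $\|U(x)^*F'(x)\|<\lambda$.*

*Proof.* Take $\varepsilon>0$ with $\mu+3\varepsilon<\lambda$. Choose a countable locally finite cover of $\Omega$ by open sets $O_j\subset\Omega$, and operators $A_j$, such that
$$\sigma_e(A_j)<\mu,\qquad\|F'(x)-A_j\|<\varepsilon\quad(x\in O_j).$$
Normalizing the functions $\min\{1,\operatorname{dist}(\cdot,X\setminus O_j)\}$ gives locally Lipschitz functions $\phi_j$ on $\Omega$ that vanish outside $O_j$ and satisfy $\sum_j\phi_j^2=1$.

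Enumerate the pairs $(j,n)$ in a single sequence. Using (5), choose successively unit vectors $y_{jn}$ with $\|A_j^*y_{jn}\|\le\mu$. Require $y_{jn}$ to be orthogonal to $y_{j'n'}$ and to $A_iA_i^*y_{j'n'}$ for all earlier pairs $(j',n')$ and all $i\le j$. Each step imposes only finitely many linear conditions.

The vectors $y_{jn}$ are then orthonormal. For each $i$, the vectors $A_i^*y_{jn}$ with $j\ge i$ are pairwise orthogonal. Define
$$U(x)a=\sum_j\phi_j(x)\sum_na_ny_{jn}.$$
This is a locally Lipschitz family of isometries.

Given $x\in\Omega$, let $i$ be the least index with $x\in O_i$. If $\phi_j(x)\ne0$, then $j\ge i$ and $\|A_i-A_j\|<2\varepsilon$. Orthogonality gives $\|A_i^*U(x)\|\le\mu+2\varepsilon$. Hence $\|F'(x)^*U(x)\|\le\mu+3\varepsilon<\lambda$. ∎

*Proof of Theorem 4.2.* Let $f\in\mathscr F$ and $\operatorname{lip}f(\infty)<\mu<\overline\sigma$. There are $z_k\to\infty$ in $F^{-1}(\bar y)$ with $\sigma_e(F'(z_k))>\mu$. Proposition 3.3, with $y_k=\bar y$, shows that $(F+f)^{-1}(\bar y)$ is unbounded. This is the lower bound.

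(a) We may assume that $\overline\sigma<\infty$. Let $\overline\sigma<\mu<\lambda$. The open set
$$\Omega=\{x\in\Omega_0\mid\sigma_e(F'(x))<\mu\}$$
contains all points of $F^{-1}(\bar y)$ of large norm. Apply Proposition 3.6 with the family $U$ of Proposition 4.3, $V=U^*$, $M=I$ and the mapping (6). We obtain $f\in\mathscr F$ whose Lipschitz constant exceeds $\lambda$ by as little as we wish.

The equation $F(x)+f(x)=\bar y$ has no solution in $\Omega$, and outside $\Omega$ it reads $F(x)=\bar y$. Its solution set is therefore bounded. Letting $\lambda\downarrow\overline\sigma$ proves (a).

(b) The inequality is trivial if $\sigma_e(F)=\infty$. Otherwise it follows from Propositions 3.4–3.6 with $\Omega=X$. For the operator $A$ of Theorem 3.2, we have $4=\operatorname{rad}_oA(\infty,0)\le\operatorname{rad}_sA(\infty,0)\le4$. ∎

**Example 4.4.** On the Hilbert space $\mathbb R\times\ell_2$ let
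$$F(t,x)=(x_1,\,a(t)x_2,\,a(t)x_3,\dots),\qquad a(t)=\tfrac12(5+\sin t).$$
Hypothesis (H) holds with $\bar y=0$, and $\sigma_e(F'(t,0))=a(t)$. The three thresholds are different:
$$\frac1{\operatorname{reg}F(\infty,0)}=1,\qquad\operatorname{rad}_oF(\infty,0)=2,\qquad\operatorname{rad}_sF(\infty,0)=3.$$

## 5. Conclusions

For mappings satisfying (H), the existence part of the Lyusternik–Graves theorem at infinity in [14] remains valid up to the essential surjection modulus of the derivative. When $Y$ is finite-dimensional, it holds for every perturbation in $\mathscr F$. In infinite dimensions, the geometry of the norms can raise the threshold for openness by a further factor, whose largest possible value is exactly $4$.

We have not obtained an upper bound for $\operatorname{rad}_s$ for nonlinear mappings between general Banach spaces, and we do not know whether it is bounded by a universal multiple of $\overline\sigma$. Nonsmooth and set-valued mappings are also outside the scope of our theorems.
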